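\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}

\title{A Short Correctness Proof for the Primal and Dual Approximation
Algorithms in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A short proof is given that the primal and the dual algorithm of L\"ohne,
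Rudloff and Ulus return finite (weak) $\epsilon$-solutions of a convex vector
optimization problem and of its geometric dual. Both solution properties follow
from one inequality between weighted sums. The primal algorithm satisfies this
inequality by linear programming duality, and the dual algorithm by averaging
over vertices. No duality theory for the upper and lower images is needed.
A separate argument shows that both algorithms stop after
$O(\epsilon^{-(q-1)/2})$ updates of the outer approximation, where $q$ is the
number of objectives.

\medskip\noindent
{\bf Keywords:} Convex vector optimization, Benson's algorithm, outer
approximation, linear programming duality, finite termination.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 90C46
\end{abstract}

\section{Introduction}

Many methods for vector optimization work in the objective space, where they
refine a polyhedral approximation of the set of attainable values. For linear
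problems, such a method was given by Benson \cite{benson}, and a dual variant by
Ehrgott, L\"ohne and Shao \cite{ELS}. Ehrgott, Shao and Sch\"obel \cite{ESS}
carried Benson's method over to convex vector optimization problems (CVOPs).
L\"ohne, Rudloff and Ulus \cite{LRU} then gave a primal and a dual algorithm for
CVOPs with polyhedral ordering cones. Their main result
\cite[Theorems 4.9 and 4.14]{LRU} says that either algorithm, if it stops,
delivers both a finite weak $\epsilon$-solution of the CVOP and a finite
$\epsilon$-solution of its geometric dual in the sense of Heyde \cite{heyde}.

The proof in \cite{LRU} draws on eleven propositions. For each algorithm, one
solution property is read off from the stopping rule. The other is obtained from
a polarity between subsets of the primal and the dual objective space. This takes
two bipolar theorems, the polarity of the upper and lower images, and a result on
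the transfer of errors \cite[Propositions 3.10--3.12 and 4.8]{LRU}. Ararat,
Tekg\"ul and Ulus \cite{ATU} take the same route in a direction-free setting. The
shortest related arguments we know are those of L\"ohne, Zhao and Shao
\cite[Propositions 5 and 10]{LZS} for the componentwise order. They average over
vertices, as we do for the dual algorithm, and bound the error of the final
polyhedra. The returned dual solution is not treated there, and geometric duality
is invoked to identify the vertices of the inner approximation with computed
points.

In this paper we prove both theorems of \cite{LRU} in full by comparing the two
returned sets with each other, one weight vector at a time. This is in the spirit
of sandwich algorithms, where linear programs measure the gap between an inner
and an outer approximation, see e.g.\ \cite{BF}. In comparison with \cite{LRU}, we
\begin{enumerate}[(i)]
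\setlength{\itemsep}{0mm}
\item derive both solution properties, for both algorithms, from one criterion
(Proposition~\ref{crit}), and need none of the four polarity results,
\item replace \cite[Propositions 4.5--4.7]{LRU} by one chain of inequalities
(Proposition~\ref{chain}),
\item cover the case without a Slater point, which the assumptions of \cite{LRU}
admit but the proof there does not treat,
\item show that the algorithms terminate, which was left open in
\cite[Section 4.3]{LRU}.
\end{enumerate}
Items (i) and (ii) are the simplification, while (iii) and (iv) are additions.
Ararat, Ulus and Umer proved finiteness \cite{AUU22}, and a rate of the same order
as ours \cite{AUU24}, for algorithms that use a norm-minimizing scalarization and
keep all vertices in a compact set. We know of no earlier proof of (iv) for the
unmodified algorithms.

Section~\ref{sec2} lists the textbook facts we use. Section~\ref{sec3} contains
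the two problems and the criterion. The algorithms are proved correct in
Sections~\ref{secprimal} and~\ref{secdual}. The additions follow in
Section~\ref{secrem}, and an example in Section~\ref{secex}.

\section{Preliminaries}\label{sec2}

For a convex cone $C\subseteq\R^q$, we write $y\le_C y'$ if $y'-y\in C$, and we
set $C^+:=\{w\in\R^q: w^Ty\ge 0 \text{ for all } y\in C\}$. The norm is
Euclidean, and $e^q$ is the last unit vector of $\R^q$. We use three standard facts.
\begin{enumerate}[(F1)]
\item If $A$ is nonempty, closed and convex and $y\notin A$, then
$w^Ty<\inf_{a\in A}w^Ta$ for some $w\neq0$ \cite[Corollary 11.4.2]{rock}.
\item A nonempty polyhedron that contains no line is the sum of the convex hull
of its vertices and its recession cone \cite[Theorem 18.5]{rock}.
\item Let $Q=\{y:(a^i)^Ty\ge b_i,\ i=1,\dots,r\}$ be nonempty and contain no line,
and let $w^Ty$ be bounded below on $Q$. Then there are a vertex $v$ of $Q$ and
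$\lambda_i\ge0$ with $w=\sum_i\lambda_ia^i$ and $w^Tv=\sum_i\lambda_ib_i$. This is
linear programming duality \cite[Section 7.4]{schrijver}, the minimum being
attained at a vertex by (F2).
\end{enumerate}

\section{Convex Vector Optimization}\label{sec3}

\subsection{Problem Setting and Solution Concepts}\label{secsetting}

The setting is that of \cite{LRU}. Let $C\subseteq\R^q$ be a pointed convex cone,
and fix $c\in\Int C$ and $\epsilon>0$. Let $X\subseteq\R^n$ be convex. Let
$\Gamma:X\to\R^q$ be convex with respect to $\le_C$, and let $g:X\to\R^m$ be
componentwise convex. The CVOP is
\begin{equation}\tag{P}\label{P}
\text{minimize } \Gamma(x) \text{ with respect to } \le_C \text{ over }
\X:=\{x\in X: g(x)\le0\},
\end{equation}
and its \emph{upper image} is $\PP:=\cl(\Gamma(\X)+C)$. The following hypotheses,
which are \cite[Assumption 4.1]{LRU}, are in force throughout.

\begin{assumption}\label{ass}
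(a) $\X$ is compact. (b) $\Int\X\ne\emptyset$. (c) $\Gamma$ is continuous.
(d) $C$ is polyhedral.
\end{assumption}

Every $w\in C^+\setminus\{0\}$ is positive on $\Int C$. We may therefore scale the
generators $z^1,\dots,z^J$ of $C^+$ so that $c^Tz^j=1$, and then
\[
W:=\{w\in C^+: c^Tw=1\}=\conv\{z^1,\dots,z^J\}.
\]
We have $C=\{y:(z^j)^Ty\ge0,\ j=1,\dots,J\}$. As $C$ is pointed, the $z^j$ span
$\R^q$. For $w\in W$, the minimum
\begin{equation}\tag{P$_1(w)$}\label{P1}
p(w):=\min_{x\in\X}w^T\Gamma(x)
\end{equation}
is attained by (a) and (c), and $w^Ty\ge p(w)$ for all $y\in\PP$.

Fix a nonsingular matrix $T=(c^1,\dots,c^{q-1},c)$. For $t\in\R^q$, define
$w(t)\in\R^q$ by
\begin{equation}\label{wt}
(c^i)^Tw(t)=t_i\quad(i<q),\qquad c^Tw(t)=1 .
\end{equation}
The map $w(\cdot)$ is affine, does not depend on $t_q$, and satisfies $w(T^Tw)=w$
for $w\in W$. With $K:=\R_+e^q$ and $\T:=\{t\in\R^q:w(t)\in W\}$, the
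\emph{geometric dual} of \eqref{P} is
\begin{equation}\tag{D}\label{D}
\text{maximize } D^*(t):=\big(t_1,\dots,t_{q-1},p(w(t))\big)^T
\text{ with respect to } \le_K \text{ over } \T,
\end{equation}
and its \emph{lower image} is $\DD:=D^*(\T)-K=\{t\in\T:t_q\le p(w(t))\}$.

A point $x\in\X$ is a \emph{weak minimizer} if $\Gamma(x)-\Int C$ does not meet
$\Gamma(\X)$. A point $t\in\T$ is a \emph{maximizer} if $D^*(t)+K\setminus\{0\}$
does not meet $D^*(\T)$.

\begin{definition}[{\cite[Definitions 3.3 and 3.9]{LRU}}]
A \emph{finite weak $\epsilon$-solution} of \eqref{P} is a nonempty finite set
$\bar\X$ of weak minimizers with
\begin{equation}\label{solP}
\PP\subseteq\conv\Gamma(\bar\X)+C-\epsilon c .
\end{equation}
A \emph{finite $\epsilon$-solution} of \eqref{D} is a nonempty finite set $\bar\T$
of maximizers with
\begin{equation}\label{solD}
\DD\subseteq\conv D^*(\bar\T)-K+\epsilon e^q .
\end{equation}
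\end{definition}

\subsection{A Criterion for Both Problems}

The next statement is the only link between \eqref{P} and \eqref{D} that we need.

\begin{proposition}\label{crit}
Let $\bar\X\subseteq\X$ and $\bar\T\subseteq\T$ be nonempty and finite, and let
each element of $\bar\X$ solve \eqref{P1} for some $w\in W$. Suppose that for every
$w\in W$ there are $x\in\bar\X$ and numbers $\lambda_t\ge0$, $t\in\bar\T$, with
\begin{equation}\label{cert}
w=\sum_{t\in\bar\T}\lambda_t\,w(t),\qquad
w^T\Gamma(x)\le\sum_{t\in\bar\T}\lambda_t\,p(w(t))+\epsilon .
\end{equation}
Then $\bar\X$ is a finite weak $\epsilon$-solution of \eqref{P}, and $\bar\T$ is a
finite $\epsilon$-solution of \eqref{D}.
\end{proposition}

\begin{proof}
A solution of \eqref{P1} is a weak minimizer, because $w$ is positive on $\Int C$.
Every $t\in\T$ is a maximizer, because $D^*(t)$ is determined by its first $q-1$
coordinates.

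Let $s\in\DD$, and apply \eqref{cert} to $w=w(s)$. By \eqref{wt}, the equation in
\eqref{cert} says that $\sum_t\lambda_t=1$ and $s_i=\sum_t\lambda_tt_i$ for $i<q$.
As $s_q\le p(w)\le w^T\Gamma(x)$, the inequality gives
$s\le_K\sum_t\lambda_tD^*(t)+\epsilon e^q$. This proves \eqref{solD}.

Let $y$ satisfy $w(t)^Ty\ge p(w(t))$ for all $t\in\bar\T$, as every $y\in\PP$ does.
Then \eqref{cert} yields
\[
\min_{x\in\bar\X}w^T\Gamma(x)\le w^T(y+\epsilon c)\qquad\text{for all } w\in W .
\]
If $y+\epsilon c$ were outside the closed convex set $\conv\Gamma(\bar\X)+C$, the
vector given by (F1) would lie in $C^+\setminus\{0\}$. Scaled to lie in $W$, it
would violate this inequality. This proves \eqref{solP}.
\end{proof}

\section{Algorithms for CVOPs}\label{sec4}

We restate Algorithms 1 and 2 of \cite{LRU} with the cuts written out, and verify
\eqref{cert} for each of them.

\subsection{Primal Algorithm}\label{secprimal}

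At a point $v\in\R^q$, the primal algorithm solves the program
\begin{equation}\tag{P$_2(v)$}\label{P2}
\min\{z\in\R:\ x\in\X,\ \Gamma(x)\le_C v+zc\}
\end{equation}
and its Lagrange dual
\begin{equation}\tag{D$_2(v)$}\label{D2}
\max\Big\{\inf_{x\in X}\big[w^T\Gamma(x)+u^Tg(x)\big]-w^Tv:\ u\in\R^m_+,\ w\in W\Big\}.
\end{equation}
Problem \eqref{P2} has a solution, since it amounts to minimizing the continuous
function $\max_j(z^j)^T(\Gamma(x)-v)$ over $\X$. The two optimal values are equal.
If $g(x^0)<0$ for some $x^0\in X$, which is how Assumption~\ref{ass}(b) is used in
\cite{LRU}, this is Slater's theorem \cite[Corollary 28.2.1]{rock}, and \eqref{D2}
has a solution as well. Proposition~\ref{gap} proves equality of the values
without such a point.

\begin{proposition}\label{chain}
If $(x^v,z^v)$ solves \eqref{P2} and $(u^v,w^v)$ solves \eqref{D2}, then
\begin{equation}\label{value}
p(w^v)=(w^v)^T\Gamma(x^v)=(w^v)^Tv+z^v .
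\end{equation}
In particular, $x^v$ solves {\rm(P$_1(w^v)$)}.
\end{proposition}

\begin{proof}
Every feasible point $(u,w)$ of \eqref{D2} satisfies
\begin{equation}\label{weak}
\inf_{x\in X}\big[w^T\Gamma(x)+u^Tg(x)\big]\le p(w)\le w^T\Gamma(x^v)\le w^Tv+z^v .
\end{equation}
For $(u,w)=(u^v,w^v)$ the two ends are equal.
\end{proof}

The algorithm obtains the value $p(w^v)$ from \eqref{value}.

\begin{algo}[primal]\label{alg1}\leavevmode
\begin{enumerate}[1.]
\setlength{\itemsep}{0mm}
\item Find a solution $x^j$ of (P$_1(z^j)$) for each $j$. Set $k:=0$,
$\bar\X:=\{x^1,\dots,x^J\}$, $\bar\T:=\{T^Tz^1,\dots,T^Tz^J\}$ and
$\PP_0:=\{y:(z^j)^Ty\ge p(z^j),\ j=1,\dots,J\}$.
\item For each vertex $v$ of $\PP_k$, solve \eqref{P2} and \eqref{D2}, add $x^v$ to
$\bar\X$, and add $T^Tw^v$ to $\bar\T$. If $z^v>\epsilon$, record the cut
$\{y:(w^v)^Ty\ge p(w^v)\}$ and, optionally, skip the remaining vertices.
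\item If step 2 recorded no cut, return $\bar\X$ and $\bar\T$. Otherwise intersect
$\PP_k$ with the recorded cuts to get $\PP_{k+1}$, increase $k$ by one, and go to
step 2.
\end{enumerate}
\end{algo}

\begin{theorem}[{\cite[Theorem 4.9]{LRU}}]\label{thm1}
When Algorithm~\ref{alg1} stops, $\bar\X$ is a finite weak $\epsilon$-solution of
\eqref{P} and $\bar\T$ is a finite $\epsilon$-solution of \eqref{D}.
\end{theorem}

\begin{proof}
By step 1 and Proposition~\ref{chain}, all elements of $\bar\X$ solve problems of
the form \eqref{P1}. The last polyhedron $\PP_k$ is defined by inequalities
$w(t)^Ty\ge p(w(t))$ with $t\in\bar\T$, so it contains $\PP$. It lies in $\PP_0$,
so it contains no line and every $w\in W$ is bounded below on it. Given $w\in W$,
(F3) thus provides a vertex $v$ of $\PP_k$ and numbers $\lambda_t\ge0$ with
\[
w=\sum_{t\in\bar\T}\lambda_t\,w(t),\qquad w^Tv=\sum_{t\in\bar\T}\lambda_t\,p(w(t)).
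\]
The last pass through step 2 examined every vertex and recorded no cut. Hence
$x^v\in\bar\X$ and $w^T\Gamma(x^v)\le w^Tv+z^v\le w^Tv+\epsilon$. This is
\eqref{cert}, and Proposition~\ref{crit} applies.
\end{proof}

\subsection{Dual Algorithm}\label{secdual}

The dual algorithm approximates $\DD$ from outside and solves only weighted sum
problems.

\begin{algo}[dual]\label{alg2}\leavevmode
\begin{enumerate}[1.]
\setlength{\itemsep}{0mm}
\item Find a solution $x^\eta$ of (P$_1(\eta)$) for $\eta:=\frac1J\sum_jz^j$. Set
$k:=0$, $\bar\X:=\{x^\eta\}$, $\bar\T:=\{T^T\eta\}$ and
$\DD_0:=\{s\in\T:s_q\le w(s)^T\Gamma(x^\eta)\}$.
\item For each vertex $t$ of $\DD_k$, find a solution $x^w$ of \eqref{P1} for
$w:=w(t)$ and add it to $\bar\X$. If $w\notin\bd C^+$ or $t_q\le p(w)+\epsilon$,
add $t$ to $\bar\T$. If $t_q>p(w)+\epsilon$, record the cut
$\{s:s_q\le w(s)^T\Gamma(x^w)\}$ and, optionally, skip the remaining vertices.
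\item If step 2 recorded no cut, return $\bar\X$ and $\bar\T$. Otherwise intersect
$\DD_k$ with the recorded cuts to get $\DD_{k+1}$, increase $k$ by one, and go to
step 2.
\end{enumerate}
\end{algo}

\begin{theorem}[{\cite[Theorem 4.14]{LRU}}]\label{thm2}
When Algorithm~\ref{alg2} stops, $\bar\X$ is a finite weak $\epsilon$-solution of
\eqref{P} and $\bar\T$ is a finite $\epsilon$-solution of \eqref{D}.
\end{theorem}

\begin{proof}
All elements of $\bar\X$ solve problems of the form \eqref{P1}. The last polyhedron
$\DD_k$ is cut out of $\T$ by one or more inequalities $s_q\le w(s)^T\Gamma(x)$
with $x\in\bar\X$. Since $s_1,\dots,s_{q-1}$ are bounded on $\T$, its recession
cone is $-K$, and it contains no line.

Given $w\in W$, let $x$ minimize $w^T\Gamma(\cdot)$ over $\bar\X$. The point $s$
with $w(s)=w$ and $s_q=w^T\Gamma(x)$ lies in $\DD_k$. By (F2),
$s\le_K\sum_t\lambda_tt$ for a convex combination of vertices $t$ of $\DD_k$, that is,
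\[
w=\sum_t\lambda_t\,w(t),\qquad w^T\Gamma(x)\le\sum_t\lambda_t\,t_q .
\]
The last pass through step 2 examined every vertex and recorded no cut. Hence every
vertex $t$ satisfies $t_q\le p(w(t))+\epsilon$ and belongs to $\bar\T$. This gives
\eqref{cert}, and Proposition~\ref{crit} applies.
\end{proof}

\subsection{Remarks}\label{secrem}

1. In \cite{LRU}, both algorithms also output the vertices of
$\mathcal O:=\{y:w(t)^Ty\ge p(w(t)),\ t\in\bar\T\}$. The proof of
Proposition~\ref{crit} shows that
$\PP\subseteq\mathcal O\subseteq\conv\Gamma(\bar\X)+C-\epsilon c$, so $\mathcal O$
is an outer $\epsilon$-approximation of $\PP$. The proofs of Theorems~\ref{thm1}
and~\ref{thm2} use only the elements that define the last polyhedron and those found
at its vertices. Hence they also cover the variants in
\cite[Remarks 4.11 and 4.15]{LRU}, which store fewer points.

\medskip
2. In \cite[Proposition 4.4]{LRU}, a point with $g(x^0)<0$ is inferred from
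Assumption~\ref{ass}(b). Such a point need not exist, see Example~\ref{ex}. (A
different inaccuracy in that proof was corrected in \cite{DLSW}.) The next
proposition ensures that Theorem~\ref{thm1} holds under the assumption exactly as
it is stated.

\begin{proposition}\label{gap}
For every $v\in\R^q$, the supremum in \eqref{D2} equals the minimum $z^v$ in
\eqref{P2}.
\end{proposition}

\begin{proof}
We first show that a sequence $x^l\in X$ with $\limsup_lg_i(x^l)\le0$ for all $i$
has a cluster point in $\X$. After a translation, $0\in\Int\X$. Take
$\rho>\max_{x\in\X}\|x\|$ and put $\theta_l:=\rho/\max\{\rho,\|x^l\|\}$. Along a
subsequence, $\theta_lx^l\to\bar x\in\cl X$. For $0<\mu<1$, the point $\mu\bar x$
lies in $\Int X$, where $g$ is continuous \cite[Theorems 6.1 and 10.1]{rock}.
Convexity and $g(0)\le0$ give $g(\mu\theta_lx^l)\le\mu\theta_lg(x^l)$, so
$\mu\bar x\in\X$. Since $\X$ is closed, $\bar x\in\X$. Then $\|\bar x\|<\rho$, so
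along the subsequence $\theta_l=1$ eventually and $x^l\to\bar x$.

Now let $z<z^v$, and consider the convex set
$A:=\{(a,y):g(x)\le a,\ \Gamma(x)\le_Cy\text{ for some }x\in X\}$. If $(0,v+zc)$
were in $\cl A$, the first step and the continuity of $\Gamma$ would give
$\bar x\in\X$ with $\Gamma(\bar x)\le_Cv+zc$, contrary to $z<z^v$. By (F1) there is
a pair $(u,w)$, necessarily in $\R^m_+\times C^+$, with
\[
w^T(v+zc)<\inf_{x\in X}\big[w^T\Gamma(x)+u^Tg(x)\big].
\]
Here $w\ne0$, because $u^Tg\le0$ on $\X$. After scaling, $(u,w)$ is feasible for
\eqref{D2} and has value greater than $z$. The supremum is therefore at least
$z^v$. It is at most $z^v$ by \eqref{weak}.
\end{proof}

Without a Slater point, \eqref{D2} may have no solution. In that case
Algorithm~\ref{alg1} can be run with $w^v$ chosen to maximize the continuous
function $p(w)-w^Tv$ over $W$. By Proposition~\ref{gap} and \eqref{weak}, this
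$w^v$ satisfies \eqref{value}, which is all that our proofs use.

\medskip
3. Both algorithms always stop. The vertices in Algorithm~\ref{alg1} are not a priori
confined to a bounded set, so we compare the computed objective values instead.
The last step of the proof shifts these values along their normals and counts
disjoint balls. That device is due to Dudley \cite{dudley} and to Bronshtein and
Ivanov \cite{BI}.

\begin{theorem}\label{finite}
Let $R:=\max_{x\in\X}\|\Gamma(x)\|+\max_j\|z^j\|$ and
$N:=(1+R/\sqrt\epsilon)^{q-1}$. The outer approximation is updated at most $N$ times
in Algorithm~\ref{alg2} and at most $2^JN$ times in Algorithm~\ref{alg1}.
\end{theorem}

\begin{proof}
From each pass $k$ that records a cut, choose one vertex that produced a cut. Let
$w^k\in W$ be the weight and $y^k\in\Gamma(\X)$ the objective value computed at this
vertex. In both algorithms $(w^k)^Ty^k=p(w^k)$, so
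$\delta_{ik}:=(w^i)^T(y^k-y^i)\ge0$ for all $i,k$.

In Algorithm~\ref{alg2}, the vertex $t$ chosen in pass $k$ satisfies all earlier
cuts. For $i<k$ this gives $(w^k)^Ty^i\ge t_q>p(w^k)+\epsilon$, that is,
$\delta_{ki}>\epsilon$.

In Algorithm~\ref{alg1}, let $v$ be the vertex chosen in pass $k$, and put
\[
d^k:=v+z^vc-y^k\in C,\qquad I_k:=\{j:(z^j)^Td^k=0\}.
\]
By \eqref{value}, $(w^k)^Td^k=0$, and hence $w^k\in\conv\{z^j:j\in I_k\}$. If $i<k$
and $I_i=I_k$, it follows that $(w^i)^Td^k=0$. Since $v$ satisfies the cut from pass
$i$, we get $(w^i)^Ty^k=(w^i)^Tv+z^v>p(w^i)+\epsilon$, that is,
$\delta_{ik}>\epsilon$.

Thus the passes form one class in Algorithm~\ref{alg2}, and at most $2^J$ classes in
Algorithm~\ref{alg1}, such that any $i\neq k$ in the same class satisfy
\[
(w^i-w^k)^T(y^k-y^i)=\delta_{ik}+\delta_{ki}>\epsilon .
\]
Let $\pi$ be the orthogonal projection onto $c^\perp$, and put $a^k:=\pi(y^k-w^k)$.
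Since $w^i-w^k\in c^\perp$ and $\|a+b\|^2\ge4a^Tb$, we obtain
\[
\|a^k-a^i\|^2=\|\pi(y^k-y^i)+(w^i-w^k)\|^2>4\epsilon .
\]
Within a class, the balls in $c^\perp$ of radius $\sqrt\epsilon$ about the $a^k$ are
therefore disjoint. They lie in the ball of radius $R+\sqrt\epsilon$ about the
origin. Comparing $(q-1)$-dimensional volumes shows that a class has at most $N$
members.
\end{proof}

\section{An Example}\label{secex}

We close with an instance of the situation in Remark 2 of Section~\ref{secrem}.

\begin{example}\label{ex}
Let $X=\R^2$, $C=\R^2_+$, $c=(1,1)^T$, $\Gamma(x)=x$ and
$g(x)=(\max\{0,\|x\|-1\})^2$. Then $\X$ is the unit disc, so Assumption~\ref{ass}
holds, but $g$ is nowhere negative. For $w\in W$ we have $p(w)=-\|w\|$ and
\[
\inf_{x\in\R^2}\big[w^Tx+ug(x)\big]=p(w)-\frac{\|w\|^2}{4u}\qquad(u>0),
\]
while the infimum is $-\infty$ for $u=0$. The dual objective is strictly increasing
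in $u$, so \eqref{D2} has no solution for any $v$. With $w^v$ chosen as in Remark 2,
Theorems~\ref{thm1} and~\ref{finite} still apply.
\end{example}

\begin{thebibliography}{99}

\bibitem{ATU}
\c{C}.~Ararat, S.~Tekg\"ul, and F.~Ulus.
Geometric duality results and approximation algorithms for convex vector
optimization problems. arXiv:2108.07053, version of September 2022.

\bibitem{AUU22}
\c{C}.~Ararat, F.~Ulus, and M.~Umer.
A norm minimization-based convex vector optimization algorithm.
{\em Journal of Optimization Theory and Applications}, 194:681--712, 2022.

\bibitem{AUU24}
\c{C}.~Ararat, F.~Ulus, and M.~Umer.
Convergence analysis of a norm minimization-based convex vector optimization
algorithm. {\em SIAM Journal on Optimization}, 34(3):2700--2728, 2024.

\bibitem{benson}
H.~P. Benson.
An outer approximation algorithm for generating all efficient extreme points in the
outcome set of a multiple objective linear programming problem.
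{\em Journal of Global Optimization}, 13:1--24, 1998.

\bibitem{BF}
R.~Bokrantz and A.~Forsgren.
A dual algorithm for approximating Pareto sets in convex multi-criteria
optimization. Technical Report TRITA-MAT-2011-OS3, Royal Institute of Technology,
2011.

\bibitem{BI}
E.~M. Bronshtein and L.~D. Ivanov.
The approximation of convex sets by polyhedra.
{\em Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem{DLSW}
D.~D\"orfler, A.~L\"ohne, C.~Schneider, and B.~Wei{\ss}ing.
A Benson-type algorithm for bounded convex vector optimization problems with vertex
selection. {\em Optimization Methods and Software}, 37:1006--1026, 2022.

\bibitem{dudley}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
{\em Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{ELS}
M.~Ehrgott, A.~L\"ohne, and L.~Shao.
A dual variant of Benson's ``outer approximation algorithm'' for multiple objective
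linear programming. {\em Journal of Global Optimization}, 52(4):757--778, 2012.

\bibitem{ESS}
M.~Ehrgott, L.~Shao, and A.~Sch\"obel.
An approximation algorithm for convex multi-objective programming problems.
{\em Journal of Global Optimization}, 50(3):397--416, 2011.

\bibitem{heyde}
F.~Heyde.
Geometric duality for convex vector optimization problems.
{\em Journal of Convex Analysis}, 20(3):813--832, 2013.

\bibitem{LRU}
A.~L\"ohne, B.~Rudloff, and F.~Ulus.
Primal and dual approximation algorithms for convex vector optimization problems.
{\em Journal of Global Optimization}, 60(4):713--736, 2014. arXiv:1308.6809.

\bibitem{LZS}
A.~L\"ohne, F.~Zhao, and L.~Shao.
On the approximation error for approximating convex bodies using multiobjective
optimization. arXiv:2103.06613, 2021.

\bibitem{rock}
R.~T. Rockafellar.
{\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{schrijver}
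A.~Schrijver.
{\em Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
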